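# No Finite Framework for Degenerate Optimization Models under Faithful Reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complementarity, vanishing and kink constraints can be treated in one model with one convergence theory. We ask whether some finite list of constraint types can absorb all disjunctive constraints by reformulation. A reformulation may use any number of auxiliary variables and of blocks, each block being a finite union of polyhedra. We call it *faithful* if it loses no S-stationary point, creates no M-stationary point, and is of one of three kinds: affine and one-to-one, affine without abnormal multipliers, or smooth with the linear independence constraint qualification.

We prove that no finite list of blocks suffices for faithful reformulation, even for constraints in $\mathbb R^4$. For constraints on the support of a non-negative vector, every faithful reformulation reduces to a Minkowski decomposition. It follows that the constraint $y\in\mathbb R^n_+$, $\|y\|_0\le\kappa$, with $1\le\kappa\le n-2$, needs a block of dimension at least $n$. Without the sign condition, a polynomial number of complementarity constraints is enough. We also determine which support constraints on non-negative vectors can be written faithfully with two-dimensional blocks.

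**MSC:** 90C30, 90C33, 90C46, 49J53.

**Keywords:** Disjunctive Programming; MPCC; Cardinality Constraint; M-Stationarity; Reformulation.

## 1 Introduction

We consider problems with a geometric constraint,

$$\min_x\ f(x)\quad\text{s.t.}\quad F(x)\in\Gamma, \tag{1}$$

where $f$ and $F$ are continuously differentiable and $\Gamma\subset\mathbb R^n$ is *disjunctive*, that is, a finite union of convex polyhedra.

Migot, Dussault and Haddou [16] give a unified regularization method, aimed at M-stationary points, for the case where the non-convex factors of $\Gamma$ are the planar sets

$$C=\{a\ge0,\ b\ge0,\ ab=0\},\qquad \{b\ge0,\ ab\le0\},\qquad \{b\ge0,\ ab=0\}.$$

These are the complementarity, vanishing and kink constraints. The last one was introduced to cover cardinality constraints. The three types are kept separate because rewriting them as a program with complementarity constraints (MPCC) has drawbacks [1, 8, 9].

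It is natural to ask where this list ends. If finitely many types could express every disjunctive constraint without changing its stationary points, then one convergence theory for these types would cover all of (1). We show that this is impossible for the faithful reformulations of Definition 4.2. The *width* of a reformulation is the largest dimension of its blocks.

- For a constraint on the support of a non-negative vector, faithful reformulations of a given width exist if and only if the constraint set has an exact Minkowski decomposition of that width (Theorem 5.2).
- Such a constraint fits faithfully in the model of [16], or with any other planar blocks, if and only if its minimal forbidden supports are disjoint. For overlapping complementarity constraints, the least width is the size of the largest component of the conflict graph (Theorem 6.3).
- The non-negative cardinality constraint with $1\le\kappa\le n-2$ has least width $n$ (Theorem 6.4). The cardinality constraint without signs has a faithful MPCC reformulation of polynomial size (Theorem 6.5).
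- No finite list of blocks, of any dimensions, faithfully expresses all finite unions of rays in $\mathbb R^4$ (Theorem 6.6).

The lower bounds put no limit on the number of blocks, variables or equations.

The effect of auxiliary variables on minimizers and M-stationary points has been studied for particular reformulations in [1, 2, 8, 14], and in a general setting by Benko and Mehlitz [5]. Those works analyze a given reformulation, whereas we exclude whole classes of them. The closest impossibility results that we know are those of Levin, Kileel and Boumal [13], which concern parametrizations by smooth manifolds. Measuring a formulation by its largest block is an idea from convex lifts, see Fawzi [10] and Averkov [3]. Our proofs borrow facial reduction from Borwein and Wolkowicz [6], and the expression of valid inequalities through non-negative lifted forms from Yannakakis [19].

## 2 Applications in Sparse and Logical Models

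Let $\Delta$ be a family of subsets of $\{1,\dots,n\}$ that contains all singletons and is closed under taking subsets. The associated *support constraint* is

$$\Gamma_\Delta:=\{y\in\mathbb R^n_+ \mid \operatorname{supp}y\in\Delta\}.$$

Sets outside $\Delta$ are called *forbidden*. These cones are the conic form of the combinatorial disjunctive constraints of [12]. The main examples are the following.

- **Sparse portfolios.** If $\Delta$ consists of the sets of size at most $\kappa$, we obtain $y\ge0$, $\|y\|_0\le\kappa$, as in [7].
- **Conflict graphs.** If $\Delta$ consists of the independent sets of a graph, we obtain $0\le y_i\perp y_l\ge0$ for every edge $il$. Special ordered sets of types 1 and 2 [4] correspond to the complete graph and to the complement of a path.
- **Vertical complementarity.** If only the full index set is forbidden, we obtain $\min_i y_i=0$.

## 3 Preliminaries

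We write $T$, $\hat N$ and $N$ for the tangent, regular normal and limiting normal cones [18], and we identify vectors with linear forms. All three cones factor over Cartesian products. We use three facts about a disjunctive set $D$ and a point $w\in D$.

**(P1)** Near $w$, the set $D$ coincides with $w+T_D(w)$. It has finitely many tangent cones, each a finite union of convex polyhedral cones. Moreover, $\hat N_D(w)=T_D(w)^\circ$, and $N_D(w)=N_{T_D(w)}(0)$ is the union of the cones $\hat N_D(w')$ for $w'$ near $w$. If $D$ is a cone, then $N_D(w)\subset N_D(0)$.

**(P2)** Let $A$ be linear. If $w$ locally maximizes a smooth function $\varphi$ on $\{w'\in D\mid Aw'=Aw\}$, then $\nabla\varphi(w)+A^T\mu\in N_D(w)$ for some $\mu$. No constraint qualification is needed, by the calmness of polyhedral multifunctions [17] and [11, Theorem 4.1].

**(P3)** Let $\lambda$ be a linear form that is non-negative on $D$ and zero at $w$. If $\xi\in\hat N_{D\cap\ker\lambda}(w)$, then $\xi-\gamma\lambda\in\hat N_D(w)$ for all large $\gamma$. This is checked on the finitely many generators of the convex pieces of $T_D(w)$.

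For the complementarity set, we recall that

$$N_C(0)=\mathbb R^2_-\cup\{(\alpha,\beta)\mid\alpha\beta=0\}.$$

Given $\sigma\in\Delta$, an index $l\notin\sigma$ is *free* if $\sigma\cup\{l\}\in\Delta$, and *blocked* otherwise. If $y\in\Gamma_\Delta$ has support $\sigma$, then

$$\hat N_{\Gamma_\Delta}(y)=\{\nu\mid \nu_i=0\ (i\in\sigma),\ \ \nu_l\le0\ (l\text{ free for }\sigma)\}. \tag{2}$$

**Lemma 3.1.** *Let $\sigma\in\Delta$ and $\nu\in N_{\Gamma_\Delta}(0)$, with $\nu_i\neq0$ for all $i\notin\sigma$. Then every index $l$ with $\nu_l>0$ is blocked for $\sigma$.*

*Proof.* The vector $\nu$ is a regular normal at a point with some support $\tau$. By (2), $\tau\subset\sigma$ and $\tau\cup\{l\}\notin\Delta$. Hence $\sigma\cup\{l\}\notin\Delta$. ∎

**Definition 3.2.** A disjunctive cone $\Gamma$ is *minimal* if no non-empty disjunctive cone $\Gamma'\subsetneq\Gamma$ satisfies $\hat N_{\Gamma'}(y)\subset N_\Gamma(y)$ for all $y\in\Gamma'$.

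**Lemma 3.3.** *Every $\Gamma_\Delta$ is minimal.*

*Proof.* Let $\Gamma'\subset\Gamma_\Delta$ satisfy these inclusions, and let $\bar y\in\Gamma_\Delta$ have support $\sigma$. Put $\lambda=\sum_{i\notin\sigma}e_i$, and let $y$ be a point of $\Gamma'\cap\ker\lambda$ nearest to $\bar y$. By (P3), for large $\gamma>0$,

$$\nu:=\bar y-y-\gamma\lambda\in\hat N_{\Gamma'}(y)\subset N_{\Gamma_\Delta}(y).$$

So $\nu$ satisfies (2) for some support $\tau\supset\operatorname{supp}y$, and necessarily $\tau\subset\sigma$. An index $l\in\sigma\setminus\tau$ would be free for $\tau$ and would have $\nu_l=\bar y_l>0$. Therefore $\tau=\sigma$. Then $\nu$ vanishes on $\sigma$, which gives $\bar y=y\in\Gamma'$. ∎

## 4 Optimality Conditions and Faithful Reformulations

**Definition 4.1.** A *reformulation* of $\Gamma\subset\mathbb R^n$ consists of disjunctive sets $B_j\subset\mathbb R^{n_j}$, $j=1,\dots,q$, called *blocks*, and of $C^1$ maps $h$ and $\pi$, such that

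$$\Gamma=\pi(Z),\qquad Z:=\{w\in D\mid h(w)=0\},\qquad D:=B_1\times\dots\times B_q.$$

Its *width* is $\max_j n_j$.

Free variables, slacks of inequalities and binary variables are blocks of dimension one. A constraint $G(u)\in B$ takes this form after introducing a slack variable. In particular, any description of $\Gamma$ in the model of [16] is a reformulation of width at most two.

The reformulation turns (1) into

$$\min_{x,w}\ f(x)\quad\text{s.t.}\quad F(x)=\pi(w),\ \ h(w)=0,\ \ w\in D. \tag{3}$$

For $w\in Z$, put

$$\Lambda(w):=\{\nu\mid \nabla\pi(w)\nu+\nabla h(w)\mu\in N_D(w)\text{ for some }\mu\},$$

and define $\hat\Lambda(w)$ in the same way with $\hat N_D(w)$. A feasible point $x$ of (1) is M-stationary if $-\nabla f(x)\in\nabla F(x)N_\Gamma(F(x))$. A feasible point $(x,w)$ of (3) is M-stationary if $-\nabla f(x)\in\nabla F(x)\Lambda(w)$. S-stationarity is obtained with $\hat N_\Gamma$ and $\hat\Lambda$. Consider the conditions

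$$\Lambda(w)\subset N_\Gamma(\pi(w)), \tag{M}$$

$$\hat N_\Gamma(\pi(w))\subset\hat\Lambda(w). \tag{S}$$

Condition (M) says that (3) creates no M-stationary point at $w$, whatever $f$ and $F$ are. Condition (S) says that it loses no S-stationary point there.

**Definition 4.2.** A reformulation is *faithful* if (M) and (S) hold at every $w\in Z$ and at least one of the following holds.

- **(a)** The maps $h,\pi$ are affine, and $\pi$ is one-to-one on $Z$.
- **(b)** The maps $h,\pi$ are affine, and $\nabla h(w)\mu\in N_D(w)$ with $w\in Z$ implies $\mu=0$.
- **(c)** At each $w\in Z$, the derivative $h'(w)$ is surjective on a subspace $E$ with $T_D(w)+E=T_D(w)$.

Case (a) involves no constraint qualification. Case (b) is the absence of abnormal multipliers. Case (c) is the linear independence constraint qualification for disjunctive programs, compare [15].

**Example 1.** The set $\{y\in\mathbb R^3_+\mid\|y\|_0\le1\}$ is described by

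$$(y_1,y_2)\in C,\qquad (y_2,y_3)\in C,\qquad (y_3,y_1)\in C.$$

This reformulation satisfies (a) and (S). The multiplier $(1,0)$ on each pair gives $(1,1,1)\in\Lambda(0)$. So the origin is M-stationary for the objective $-y_1-y_2-y_3$, of which it is the strict maximizer. By Lemma 3.1, it is not M-stationary for the original constraint.

**Remark 1.** Some condition such as (a), (b) or (c) is needed. Describe $\Gamma_\Delta$ by $y\ge0$ and $\sum_{I\notin\Delta}\prod_{i\in I}y_i=0$. This has width one and satisfies (M) and (S), but every feasible point is a Fritz John point for every objective.

The three cases lead to a common linear model.

**Theorem 4.3.** *Consider a faithful reformulation of a minimal cone $\Gamma$, and a feasible point $\bar w$ with $\pi(\bar w)=0$. Put $A=h'(\bar w)$ and $P=\pi'(\bar w)$. There are cones $D_j$, each the intersection of $T_{B_j}(\bar w_j)$ with a subspace, with the following properties. Here and below, $D=\prod_j D_j$ and $Z=D\cap\ker A$, and $\Lambda$, $\hat\Lambda$ refer to the system $(D,A,P)$.*

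1. *$P(Z)\subset\Gamma$ and $\Lambda(0)\subset N_\Gamma(0)$.*
2. *Condition (S) holds at every $r\in Z$.*
3. *If $r\in Z$ and $A^T\mu\in\hat N_D(r)$, then $A^T\mu$ vanishes on $D$.*

*Proof.* Start with $D_j=T_{B_j}(\bar w_j)$. The inclusion $\Lambda(0)\subset N_\Gamma(0)$ is (M) at $\bar w$.

*Case (c).* Let $d\in Z$. By the implicit function theorem, $\bar w+td$ can be made feasible by adding an element of $E$ of size $o(t)$. Hence $Pd\in T_\Gamma(0)=\Gamma$.

Let $r\in Z$ and $\nu\in\hat N_\Gamma(Pr)$. Then $P^T\nu$ is non-positive on $T_D(r)\cap\ker A$, and so vanishes on $E\cap\ker A$. Choose $\mu$ such that $P^T\nu+A^T\mu$ vanishes on $E$. Since $T_D(r)=(T_D(r)\cap\ker A)+E$, this form belongs to $\hat N_D(r)$. This proves 2. In 3, the form $A^T\mu$ vanishes on $E$, so $\mu=0$.

*Cases (a) and (b).* Near the origin, the linear system is a translate of the original one. By homogeneity, $P(Z)\subset\Gamma$, and (M) and (S) hold on all of $Z$. In case (b), the hypothesis of 3 gives $\mu=0$, and the proof is complete.

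In case (a), $P$ is one-to-one on $Z$. Suppose that some form $\lambda=A^T\mu$ is non-negative and not identically zero on $D$. It is non-negative on each factor, so $D\cap\ker\lambda$ is again a product of the required kind. Replace $D$ by this set. This leaves $Z$ unchanged and preserves (S). It preserves (M) by (P1) and (P3). The dimension of the span of $D$ decreases, so after finitely many steps

$$\text{every form }A^T\mu\text{ that is non-positive on }D\text{ vanishes on }D. \tag{4}$$

In view of (4), property 3 will follow from

$$A(D)\subset A(T_D(r))\qquad\text{for all }r\in Z. \tag{5}$$

Write $D$ as a finite union of convex polyhedral cones $K_\alpha$, and fix $p\in A(D)$. Let $Z^p$ be the union of the cones $K_\alpha\cap\ker A$ with $p\in A(K_\alpha)$. Put $\Gamma^p=P(Z^p)$.

Let $r\in Z^p$ and $\nu\in\hat N_{\Gamma^p}(Pr)$. The set $\{d\in T_D(r)\mid Ad=p\}$ is the union of the non-empty polyhedra

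$$\{d\in K_\alpha-\mathbb R_+r\mid Ad=p\},\qquad\text{where } r\in K_\alpha\text{ and }p\in A(K_\alpha).$$

Their recession cones are $(K_\alpha\cap\ker A)-\mathbb R_+r$, on which $P^T\nu$ is non-positive. So $P^T\nu$ attains its maximum on this set. By (P2) and (P1), $\nu\in\Lambda(r)\subset N_\Gamma(Pr)$.

Since $\Gamma$ is minimal, $\Gamma^p=\Gamma$. Since $P$ is one-to-one on $Z$, it follows that $Z^p=Z$. Every $r\in Z$ therefore lies in some $K_\alpha$ with $p\in A(K_\alpha)\subset A(T_D(r))$. This proves (5). ∎

## 5 A Decomposition Theorem for Support Constraints

**Definition 5.1.** A Minkowski decomposition $\Gamma=\Gamma_1+\dots+\Gamma_q$ into disjunctive cones is *exact* if

$$\hat N_\Gamma(y^1+\dots+y^q)=\bigcap_j\hat N_{\Gamma_j}(y^j)\qquad\text{for all }y^j\in\Gamma_j. \tag{6}$$

Its *width* is $\max_j\dim\operatorname{span}\Gamma_j$.

The next theorem shows that the equations linking the blocks never help.

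**Theorem 5.2.** *The cone $\Gamma_\Delta$ has a faithful reformulation of width at most $k$ if and only if it has an exact decomposition of width at most $k$.*

*Proof.* Write $\Gamma=\Gamma_\Delta$. Given an exact decomposition, take the cones $\Gamma_j$ as blocks, each inside its span. Use no equation, and let $\pi$ be the sum. Then (6) reads $\hat\Lambda(w)=\hat N_\Gamma(\pi(w))$, and (M) follows from (P1). Conditions (b) and (c) hold trivially.

Conversely, take the system $(D,A,P)$ given by Lemma 3.3 and Theorem 4.3.

*Step 1: we may assume $P(D)\subset\mathbb R^n_+$.* Since $-e_i\in\hat N_\Gamma(0)$, condition (S) gives $\mu^i$ such that $P^Te_i-A^T\mu^i$ is non-negative on $D$. Use this form as the $i$-th row of $P$. This changes neither $P$ on $Z$ nor the cones $\Lambda$ and $\hat\Lambda$.

*Step 2: if $r\in Z$ and $l$ is blocked for $\operatorname{supp}Pr$, then $(Pd)_l=0$ for all $d\in T_D(r)$.* By Step 1, $-P^Te_l\in\hat N_D(r)$. By (2) and (S), $P^Te_l+A^T\mu\in\hat N_D(r)$ for some $\mu$. Adding the two gives $A^T\mu\in\hat N_D(r)$, so $A^T\mu$ vanishes on $D$. Hence both $P^Te_l$ and $-P^Te_l$ are non-positive on $T_D(r)$.

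*Step 3: $P(D)\subset\Gamma$.* Suppose not. Call $r\in Z$ *bad* if every neighborhood of $r$ contains a point $w\in D$ with $Pw\notin\Gamma$. The origin is bad. Choose a bad point $r$ whose support $\sigma=\operatorname{supp}Pr$ is maximal.

Put $T=T_D(r)$, and let $Q$ consist of the rows of $P$ with index outside $\sigma$. Then $Q\ge0$ on $T$. Since $r$ is bad, there is $d\in T$ such that $I=\operatorname{supp}Qd$ satisfies $\sigma\cup I\notin\Delta$. In particular $I\ne\emptyset$. Define

$$\Phi=\{u\in T\mid Au=Ad\},\qquad \Omega=\{u\in\Phi\mid (Pu)_i>0\ \ (i\in I)\}.$$

We claim that $Q(\Omega)$ is bounded. Otherwise some convex piece of $T$ contains a point $u\in\Omega$ and a direction $v$ with $Av=0$ and $Qv\ne0$. For small $\varepsilon>0$, the point $r'=r+\varepsilon v$ lies in $Z$, and $\operatorname{supp}Pr'$ strictly contains $\sigma$. For small $\delta>0$, the point $r'+\delta u$ lies in $D$, and the support of its image contains $\sigma\cup I$. So $r'$ is bad, contrary to the choice of $r$.

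The set $Q(\Phi)$ is closed, being disjunctive. By the claim, the function

$$\varphi(u)=\sum_{i\in I}\log(Pu)_i-\sum_{l\notin\sigma\cup I}(Pu)_l$$

therefore attains its maximum on $\Omega$, which is open in $\Phi$. At a maximizer, $\nabla\varphi=P^T\nu$, where $\nu$ is zero on $\sigma$, positive on $I$ and equal to $-1$ elsewhere. By (P2) and (P1), $\nu\in\Lambda(0)\subset N_\Gamma(0)$. By Lemma 3.1, every $i\in I$ is blocked for $\sigma$. Step 2 then gives $(Pd)_i=0$ for $i\in I$, a contradiction.

*Step 4: exactness.* Let $\Gamma_j$ be the image under $P$ of the factor $D_j$. Its span has dimension at most $n_j$, and $\sum_j\Gamma_j\subset\Gamma$ by Step 3. This gives the inclusion $\subset$ in (6).

For the other inclusion, let $y=\sum_j y^j$ have support $\rho$, and let $\nu$ belong to the right-hand side of (6). For $\varepsilon>0$, so does $\nu^\varepsilon=\nu-\varepsilon\sum_{i\notin\rho}e_i$. Choose $w\in D$ whose components are mapped to the points $y^j$. Then $P^T\nu^\varepsilon\in\hat N_D(w)$, so $\nu^\varepsilon\in\Lambda(0)\subset N_\Gamma(0)$.

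For small $\varepsilon$, Lemma 3.1 applies to $\nu^\varepsilon$ and $\rho$. Letting $\varepsilon\to0$, we get $\nu_l\le0$ whenever $l\in\rho$ or $l$ is free for $\rho$. Each $\Gamma_j$ is a cone, so $\nu^Ty^j=0$ and hence $\nu^Ty=0$. Thus $\nu$ vanishes on $\rho$, and $\nu\in\hat N_\Gamma(y)$ by (2).

Finally, every regular normal to $\sum_j\Gamma_j$ at $y$ belongs to the right-hand side of (6). Lemma 3.3 therefore gives $\sum_j\Gamma_j=\Gamma$. ∎

## 6 Limits of Unified Frameworks

### 6.1 Supports in an Exact Decomposition

Fix an exact decomposition of $\Gamma_\Delta$, and let $\mathcal F_j=\{\operatorname{supp}y\mid y\in\Gamma_j\}$. A *selection* is a choice of $F_j\in\mathcal F_j$ for each $j$. Its union $\rho$ belongs to $\Delta$.

Given a selection, an *option* of summand $j$ is a non-empty set $F'\setminus\rho$ with $F_j\subset F'\in\mathcal F_j$. The summand *takes* this option when $F_j$ is replaced by $F'$. Different summands can take options simultaneously, and the result is again a selection. A summand with at least one option is *active*.

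**Lemma 6.1.** *If $l$ is free for the union $\rho$ of a selection, then $\{l\}$ is an option of some summand.*

*Proof.* Choose $y^j\in\Gamma_j$ with support $F_j$, and put $\lambda=\sum_{i\notin\rho\cup\{l\}}e_i$. If the claim fails, the $l$-th coordinate vanishes on $\Gamma_j\cap\ker\lambda$ near $y^j$, for every $j$. By (P3) and (6), $e_l-\gamma\lambda$ is then a regular normal to $\Gamma_\Delta$ at $\sum_j y^j$ for large $\gamma$. This contradicts (2). ∎

For $\sigma\in\Delta$, let $G_\sigma$ be the graph on the free indices in which $i$ and $l$ are adjacent when $\sigma\cup\{i,l\}\notin\Delta$.

**Lemma 6.2.** *The width of an exact decomposition is at least the size of any connected component of any $G_\sigma$.*

*Proof.* Starting from the empty selection, Lemma 6.1 produces a selection with union $\sigma$. For this selection, each vertex of $G_\sigma$ is a singleton option of some summand. Adjacent vertices must be options of the same summand, since otherwise both could be taken.

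So one cone $\Gamma_j$ contains, for each vertex $i$ of the component, a vector whose only non-zero coordinate outside $\sigma$ is the $i$-th. These vectors are linearly independent. ∎

### 6.2 Conflict Graphs and Planar Blocks

**Theorem 6.3.**

1. *If $\Delta$ is the family of independent sets of a graph, the least width of a faithful reformulation of $\Gamma_\Delta$ is the size of the largest connected component of the graph.*
2. *For any $\Delta$, the cone $\Gamma_\Delta$ has a faithful reformulation of width at most two if and only if its minimal forbidden sets are pairwise disjoint. In that case the blocks $C$ and $\mathbb R_+$ suffice.*

*Proof.* For 1, the lower bound follows from Theorem 5.2 and Lemma 6.2 with $\sigma=\emptyset$. It is attained by using one block for each component.

For 2, suppose that two distinct minimal forbidden sets $I_1,I_2$ intersect. Choose them with $|I_1\cup I_2|$ as small as possible. Take $l\in I_1\cap I_2$, $a\in I_1\setminus I_2$ and $b\in I_2\setminus I_1$, and put $\sigma=(I_1\cup I_2)\setminus\{a,b,l\}$.

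Assume that $\sigma\cup\{a\}$ or $\sigma\cup\{l\}$ contains a minimal forbidden set $I_3$. Then $I_3\ne I_1$. The set $I_3$ meets $I_1$, since otherwise it would be a proper subset of $I_2$. But $I_1\cup I_3\subset(I_1\cup I_2)\setminus\{b\}$, contrary to our choice. So $\sigma\in\Delta$, and $a$ and $l$ are free for $\sigma$. By symmetry, so is $b$. Both $a$ and $b$ are adjacent to $l$ in $G_\sigma$, so the width is at least three.

Now suppose that the minimal forbidden sets are disjoint. Then $\Gamma_\Delta$ is a product of half-lines and of sets $V=\{y\in\mathbb R^m\mid\min_iy_i=0\}$. The linear map

$$y_i=a_i+\sum_{j<i}b_j\quad(i<m),\qquad y_m=\sum_{j<m}b_j,\qquad (a_i,b_i)\in C,$$

is a bijection from $C^{m-1}$ onto $V$. There is no equation, so (S) holds.

Let $\nu\in\Lambda(w)$. This means that $(\nu_i,\sum_{j>i}\nu_j)\in N_C(a_i,b_i)$ for all $i<m$. By backward induction, each tail $(\nu_i,\dots,\nu_m)$ is non-positive or has a single non-zero entry. In particular, a tail with zero sum is zero.

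If $y_i>0$, then $a_i>0$ or $b_j>0$ for some $j<i$. Both cases give $\nu_i=0$. Thus $\nu$ is supported on the zeros of $y$, and it is non-positive or has a single non-zero entry. By (2), applied at $y$ or at nearby points, $\nu\in N_V(y)$. This proves (M). ∎

For instance, special ordered sets of type 1 on $n$ variables have least width $n$. The same holds for type 2 when $n\ge4$.

### 6.3 Cardinality Constraints

**Theorem 6.4.** *Let $1\le\kappa\le n-2$. Every faithful reformulation of $\{y\in\mathbb R^n_+\mid\|y\|_0\le\kappa\}$ has width at least $n$. Hence no family of blocks of bounded dimension faithfully expresses all these constraints.*

*Proof.* By Theorem 5.2, it is enough to show that an exact decomposition has only one non-zero summand. For a selection with union $\rho$, call $g=\kappa-|\rho|$ its *gap*. At least $g+2$ indices lie outside $\rho$, and all indices named below are among them. We show by induction on $g\ge1$ that only one summand is active. The empty selection then gives the theorem.

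*Gap $g=1$.* All options are singletons, and options of different summands must coincide. Suppose that two summands have the option $\{a\}$. By Lemma 6.1, another singleton $\{b\}$ is an option of some summand. That summand differs from at least one of the first two, a contradiction.

*Gap $g\ge2$.* Suppose that two summands are active. We can number the summands so that summand 1 has an option $\{a\}$ and summand 2 has an option different from $\{a\}$. Indeed, take a summand with an option $\{a\}$. If the other summands have no option except $\{a\}$, then one of them has this option, while the first summand has all other singletons by Lemma 6.1. In that case we exchange their roles.

Let summand 1 take $\{a\}$. Summand 2 is still active, so by induction it is now the only active summand. With Lemma 6.1, this gives two facts about the original selection.

- **(A)** The summands other than 1 and 2 have no option except possibly $\{a\}$.
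- **(B)** For each $b\ne a$, summand 2 has an option $O_b$ with $b\in O_b\subset\{a,b\}$.

*Case $g\ge3$.* Let $O_b$ be any option as in (B). If summand 1 takes $\{a\}$ and summand 2 takes $O_b$, the gap is still positive, and the summands other than 2 remain inactive. So summand 2 is active.

It is therefore also active when it takes $O_b$ alone. By induction, summand 1 is then inactive. This means that all its original options are contained in $O_b$. Hence $O_b\ne\{b\}$, and by varying $b$ we see that $\{a\}$ is the only option of summand 1. So no summand has the option $\{b\}$, contrary to Lemma 6.1.

*Case $g=2$.* An option of summand 1 and an option of summand 2 together contain at most two indices.

Suppose first that summand 2 has no option $\{b\}$ with $b\ne a$. Then $O_b=\{a,b\}$, and summand 1 has all singletons by (A) and Lemma 6.1. Taking $O_b$ together with a third singleton is a contradiction.

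So summand 2 has an option $\{b\}$ with $b\ne a$. The argument for (B), with the roles exchanged, gives options $O'_c$ of summand 1 with $c\in O'_c\subset\{b,c\}$ for all $c\ne b$. Since $g+2=4$, there are distinct indices $c,d\notin\{a,b\}$. The bounds

$$|O'_c\cup O_d|\le2,\qquad |O'_d\cup O_c|\le2$$

force $O'_c=O_c=\{c\}$.

Let both summands take $\{c\}$. The gap becomes one. By Lemma 6.1 and (A), summand 1 or summand 2 can then add $d$, so it has $\{c,d\}$ as an original option. Together with the option $\{b\}$ or $\{a\}$ of the other summand, this gives three indices, a contradiction. ∎

The range of $\kappa$ is sharp, since $\kappa=n-1$ is covered by Theorem 6.3. The sign condition is also essential.

**Theorem 6.5.** *For $1\le\kappa<n$, the set $\Sigma=\{y\in\mathbb R^n\mid\|y\|_0\le\kappa\}$ has a faithful reformulation of kind (a) with linear constraints and at most $n(n-\kappa+1)$ complementarity constraints. It also preserves local minimizers.*

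*Proof.* We encode a shortest path recursion. Put $s=n-\kappa$. Write $y_i=y_i^+-y_i^-$ with $(y_i^+,y_i^-)\in C$, and let $t_i=y_i^++y_i^-$.

Consider the directed graph with nodes $(i,j)$, where $0\le i\le n$ and $0\le j\le\min(i,s)$. It has arcs $(i-1,j)\to(i,j)$ of length $0$ and diagonal arcs $(i-1,j-1)\to(i,j)$ of length $t_i$. Introduce a variable $u_v$ for each node, with $u_{(0,0)}=0$. For an arc $e$ from $v$ to $v'$, put

$$\delta_e=u_v+\operatorname{length}(e)-u_{v'}.$$

Impose $\delta_e=0$ at nodes with one incoming arc, and $(\delta_e,\delta_{e'})\in C$ at nodes with two. Finally, impose $u_{(n,s)}\le0$.

Each $u_v$ is then the distance from $(0,0)$ to $v$. So $u_{(n,s)}$ is the sum of the $s$ smallest values $|y_i|$. The feasible set is therefore mapped homeomorphically onto $\Sigma$, and local minimizers correspond.

*Condition (M).* If $\nu\in\Lambda(w)$, there is an identity of linear forms in $(y^+,y^-,u)$,

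$$\nu^Ty=\sum_i(\alpha_iy_i^++\beta_iy_i^-)+\sum_e\phi_e\delta_e+\theta\,u_{(n,s)},\qquad\theta\ge0,$$

in which the coefficients of each complementarity pair form a limiting normal to $C$. The coefficients of $u$ show that $\phi$ is a flow of value $\theta$ into $(n,s)$.

An element of $N_C(0)$ with non-negative sum is non-negative and has at most one non-zero entry. Working backward through the graph, we find that $\phi$ equals $\theta$ on one path and is zero elsewhere. Let $J$ be the set of the $s$ indices of its diagonal arcs.

For $i\notin J$, we get $(\nu_i,-\nu_i)=(\alpha_i,\beta_i)\in N_C(0)$, so $\nu_i=0$. If $\theta=0$, this holds for every $i$. If $\theta>0$, then $\delta_e=0$ along the path, so the path has length zero and $y_i=0$ for $i\in J$. A vector supported on $s$ zeros of $y$ belongs to $N_\Sigma(y)$.

*Condition (S).* If $\|y\|_0<\kappa$, then $\hat N_\Sigma(y)=\{0\}$. Otherwise $y$ has exactly $s$ zeros, forming a set $J$, and $\hat N_\Sigma(y)$ consists of the vectors supported on $J$.

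The path of length zero to $(n,s)$ is then unique, so every other arc entering one of its nodes has $\delta_e>0$. Consider a direction in $\operatorname{conv}T_D(w)$ that satisfies the equations. It keeps $\delta_e=0$ along the path, and so

$$\sum_{i\in J}(\dot y_i^++\dot y_i^-)=\dot u_{(n,s)}\le0,\qquad \dot y_i^\pm\ge0\quad(i\in J).$$

Hence $\dot y_i=0$ for $i\in J$, and Farkas' lemma gives (S). ∎

### 6.4 Constraints in a Fixed Dimension

Theorem 6.4 uses constraints of growing dimension. Finite lists of blocks already fail in dimension four.

**Theorem 6.6.** *Let $m\ge3$, $v_i=(1,i,i^2,i^3)$ and $\Gamma=\bigcup_{i=1}^m\mathbb R_+v_i$. Every faithful reformulation of $\Gamma$ has a block with at least $m$ distinct tangent cones. Hence no finite list of blocks faithfully expresses all disjunctive sets in $\mathbb R^4$.*

*Proof.* We have $N_\Gamma(0)=\Gamma^\circ\cup\bigcup_iv_i^\perp$. Identify a vector $\nu$ with the polynomial of degree at most three whose value at $i$ is $\nu^Tv_i$.

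The polynomial $\frac12-(t-i)^2$ lies outside $N_\Gamma(0)$, but it is polar to every subcone of $\Gamma$ that omits $v_i$. So $\Gamma$ is minimal, and we may take the system $(D,A,P)$ of Theorem 4.3. By (P2), $P(Z)^\circ\subset\Lambda(0)\subset N_\Gamma(0)$. The same polynomials therefore show that $P(Z)=\Gamma$. Cho$\text{}$ose $r^i\in Z$ with $Pr^i=v_i$.

Let $\nu\in v_i^\perp$. Condition (S) gives forms $\pm P^T\nu+A^T\mu^\pm$ in $\hat N_D(r^i)$. By part 3 of Theorem 4.3, their sum vanishes on $D$. Let $\xi_i(\nu)$ be the restriction of $P^T\nu+A^T\mu^+$ to $\operatorname{span}D$. It follows that $\xi_i(\nu)$ does not depend on the choice of $\mu^+$, is linear in $\nu$, and vanishes on $T_D(r^i)$.

If moreover $\nu\in\Gamma^\circ$, then the form given by (S) at the origin is non-positive on $D$ and zero at $r^i$. Its restriction is therefore $\xi_i(\nu)$. Thus $\xi_i=\xi_l$ on $\Gamma^\circ\cap v_i^\perp\cap v_l^\perp$.

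For $l\in\{1,m\}$ and $i\ne l$, this set spans $v_i^\perp\cap v_l^\perp$. Indeed, it contains $(1-t)(t-i)^2$ or $(t-m)(t-i)^2$, respectively, and this polynomial is negative at all the other nodes. Consequently $\xi_1$ and $\xi_m$ have a common linear extension $\xi$ to $v_1^\perp+v_m^\perp=\mathbb R^4$. For $1<i<m$, this extension agrees with $\xi_i$ on

$$(v_i^\perp\cap v_1^\perp)+(v_i^\perp\cap v_m^\perp)=v_i^\perp.$$

Each $\xi(\nu)$ is the restriction of a form $P^T\nu+A^T\mu$.

Suppose that every block has fewer than $m$ tangent cones. The same then holds for each $D_j$. So for each $j$ there are $i\ne l$ with $T_{D_j}(r^i_j)=T_{D_j}(r^l_j)$. Put $w_j=r^i_j$. Since $v_i^\perp+v_l^\perp=\mathbb R^4$, every $\xi(\nu)$ vanishes on $T_{D_j}(w_j)$.

Hence every $\xi(\nu)$ vanishes on $T_D(w)$, where $w=(w_j)_j\in D$. By (P1), $\Lambda(0)=\mathbb R^4$, which contradicts $\Lambda(0)\subset N_\Gamma(0)$.

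A finite list of blocks has a bounded number of tangent cones, so the last statement follows. ∎

## Conclusion

No finite enlargement of the model with complementarity, vanishing and kink constraints absorbs all disjunctive programs by faithful reformulation. For support constraints on non-negative vectors, the existence of such a reformulation is a question about Minkowski sums. We have determined the least width for conflict graphs and for non-negative cardinality constraints, and we have classified the support constraints that planar blocks can express.

Our lower bounds use (S) and one of the conditions (a), (b), (c). We do not know whether they hold for affine reformulations under (M) alone, or for non-linear reformulations that satisfy (M) and have no abnormal multipliers.
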